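# Rissanen's Formula on Convex Parameter Sets of Exponential Families: A Boundary Term and a Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider i.i.d. data from a $d$-dimensional exponential family whose canonical parameter ranges over a convex set with non-empty interior. The set need not be compact and the family need not be regular. Suppose that the Shtarkov and Jeffreys integrals are both finite. We prove that Rissanen's formula for the minimax regret then always holds if $d\le2$. For every $d\ge3$ even its leading term can be wrong: the regret can be asymptotic to $(d-1)\log n$ instead of $\frac d2\log n$, and this is the worst case. Whenever both integrals are finite, a corrected formula with a boundary term holds in every dimension.

## I. Preliminaries

Let $Q$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not concentrated on a hyperplane. It generates the exponential family

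$$p_\beta(x)=\frac{dP_\beta}{dQ}(x)=\frac{e^{\beta\cdot x}}{Z(\beta)},\qquad Z(\beta)=\int e^{\beta\cdot x}\,dQ(x).\tag{1}$$

We assume that $\Gamma^{\rm can}=\{\beta\mid Z(\beta)<\infty\}$ has interior points. At such points $\psi=\log Z$ has gradient $\mu_\beta$, the mean, and Hessian $I_\beta$, the Fisher information. The family is *regular* if $\Gamma^{\rm can}$ is open, and *steep* if $|\mu_\beta|\to\infty$ at every boundary point of $\Gamma^{\rm can}$.

For $A\subseteq\Gamma^{\rm can}$ put $\hat p_A(x^n)=\sup_{\beta\in A}p_\beta(x^n)$, where $p_\beta(x^n)=\prod_ip_\beta(x_i)$. The supremum can be taken over a fixed countable subset of $A$. The *Shtarkov integral* and the *Jeffreys integral* are

$$S_n(A)=\int\hat p_A\,dQ^n,\qquad J(A)=\int_A(\det I_\beta)^{1/2}\,d\beta ,$$

with $S_n(\emptyset)=0$ and $S=S_1$. The minimax regret equals $\log S_n(A)$ [3]. It is an upper bound on the minimax redundancy $\mathrm{Red}_n(A)=\inf_{P}\sup_{\beta\in A}D(P_\beta^n\Vert P)$. The quantity $S_n(A)$ is subadditive in $A$, non-decreasing in $n$, and at most $S(A)^n$. In particular, its finiteness does not depend on $n$.

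Throughout, $\Gamma\subseteq\Gamma^{\rm can}$ is *convex with non-empty interior*. This includes full families and truncated ones. We write $\partial\Gamma$ for the set of boundary points of $\Gamma$ that lie in $\Gamma^{\rm can}$. Since $\psi$ is continuous along segments in $\Gamma^{\rm can}$, including or excluding these points does not change $S_n(\Gamma)$.

If $\Gamma$ is compact and lies in the interior of $\Gamma^{\rm can}$ (an *ineccsi* set [1]), then Rissanen's formula [4] and the formula of Clarke and Barron [5] state that

$$\log S_n(\Gamma)=\frac d2\log\frac n{2\pi}+\log J(\Gamma)+o(1),\tag{2}$$

$$\mathrm{Red}_n(\Gamma)=\frac d2\log\frac n{2\pi e}+\log J(\Gamma)+o(1).\tag{3}$$

Grünwald [1, Section 11.1] asked what remains of (2) without the ineccsi condition. With this motivation, Grünwald and Harremoës [2] studied when its two sides are finite in dimension one, paying particular attention to heavy-tailed families, which are not regular.

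Formula (2) is known for the whole multinomial family [6]. Takeuchi and Barron [7] treat whole one-dimensional families and prove the lower bound in (2) for non-compact sets. For convex subsets of the Gaussian location family, Mourtada [8] expresses $S_n$ exactly through intrinsic volumes. Here we determine, for arbitrary $Q$ and convex $\Gamma$, whether (2) holds as soon as both of its sides are finite.

## II. Results

**Theorem 1.** Consider exponential families and convex sets $\Gamma$ for which $S(\Gamma)$ and $J(\Gamma)$ are finite.

1. If $d\le2$, then (2) and (3) always hold.
2. If $d\ge3$, then $\log S_n(\Gamma)-(d-1)\log n\to-\infty$.
3. If $d\ge3$ and $h_n\to\infty$, however slowly, then there is such a family, steep and with $\Gamma=\Gamma^{\rm can}$, for which
$$\log S_n(\Gamma)\ge\mathrm{Red}_n(\Gamma)\ge(d-1)\log n-h_n$$
for all large $n$.

The threshold comes from a competition between the interior and the boundary. The next theorem identifies the term that is missing from (2).

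**Theorem 2.** Let $J(\Gamma)<\infty$. Then $S(\Gamma)$ is finite if and only if $S(\partial\Gamma)$ is finite, and in that case

$$\log S_n(\Gamma)=\log\Big(J(\Gamma)\Big(\frac n{2\pi}\Big)^{d/2}+S_n(\partial\Gamma)\Big)+o(1).\tag{4}$$

Consequently (2) holds if and only if $S_n(\partial\Gamma)=o(n^{d/2})$, and then (3) holds as well.

For $d=1$ we have $S_n(\partial\Gamma)\le2$, and we recover the result of [2] that an infinite Shtarkov integral forces an infinite Jeffreys integral. For a full regular family $\partial\Gamma$ is empty. In general, however, the distributions on $\partial\Gamma$ need not even have a mean. The following bound therefore makes no assumption on the Fisher information.

**Theorem 3.** If $S(\Gamma)<\infty$, then $S_n(\Gamma)=o(n^d)$. If moreover $d\ge2$, then $S_n(\partial\Gamma)=o(n^{d-1})$.

In the plane the exponents $d-1$ and $d/2$ coincide, so it is the little-$o$ that saves formula (2).

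For polyhedra we obtain a condition in terms of Fisher information in every dimension. A $k$-dimensional face $F$ of $\Gamma$ parametrizes a $k$-dimensional exponential family, whose statistic is the projection of $x$ on the direction space of $F$. So each face has its own Jeffreys integral.

**Theorem 4.** Let $\Gamma$ be a convex polyhedron, possibly unbounded, with $S(\Gamma)<\infty$. If every face of dimension greater than $d/2$, including $\Gamma$ itself, has a finite Jeffreys integral, then (2) and (3) hold.

The next theorem shows that the dimension $d/2$ in Theorem 4 and the rates in Theorem 3 cannot be improved. Its building block is a discrete relative of the exponentiated Cauchy example in [2].

**Theorem 5.** Let $1\le k\le d$ and $h_n\to\infty$. There is a steep family on $\mathbb Z^d$ with $\Gamma^{\rm can}=[0,1]^d$ such that

1. the Shtarkov integral is finite;
2. every face of dimension greater than $k$ has a finite Jeffreys integral;
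3. some $k$-dimensional face $F$ has $\mathrm{Red}_n(F)\ge k\log n-h_n$ for all large $n$.

Convexity cannot be dropped from Theorem 1. For $d=k=1$ and $h_n=o(\log n)$, the proof of Theorem 5 shows that the set $\{1/j!\mid j\ge1\}\cup[\frac12,\frac34]$ violates (2), although both of its integrals are finite.

It is remarked in [2] that in several dimensions the redundancy can be finite while the regret is infinite. One might hope that finite redundancy would still suffice for (3) in the plane. In fact it does not even make the minimax redundancy per symbol tend to zero.

**Theorem 6.** There is a two-dimensional family, with $\Gamma=\Gamma^{\rm can}$ the closed unit disc, such that $J(\Gamma)$ and $\mathrm{Red}_1(\Gamma)$ are finite but $\liminf_n\mathrm{Red}_n(\Gamma)/n>0$.

Finite redundancy with linear growth is known for general classes of sources on countable alphabets [11]. Theorem 6 realizes this phenomenon in an exponential family.

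## III. Proofs

Two of the arguments use the exponential race, also known as the Gumbel-max construction [9] or the Poisson functional representation [10]. We run one race for all $\beta$ simultaneously and study the resulting random partition of the parameter space. The letters $c$ and $C$ denote positive constants.

### A. Two lemmas

Write $\ell_x(\beta)=\beta\cdot x-\psi(\beta)$. The first lemma says that a likelihood region that avoids the boundary cannot have small Jeffreys integral.

**Lemma 1.** For every $d$ and $\tau>0$ there is $c_\tau>0$ such that the following holds for every $d$-dimensional family. Let $x$ lie in the closed convex hull of the support of $Q$, and let $\beta_0\in\Gamma^{\rm can}$. If

$$U=\{\beta\in\Gamma^{\rm can}\mid\ell_x(\beta)\ge\ell_x(\beta_0)-\tau\}$$

lies in the interior of $\Gamma^{\rm can}$, then $J(U)\ge c_\tau$.

*Proof.* After tilting and translating $Q$, we may assume that $\beta_0=0$, $x=0$ and $Z(0)=1$. Then $U=\{Z\le e^\tau\}$.

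*Step 1.* Suppose that $Q$ has finitely many atoms $x_j$, with masses $q_j$. Suppose also that $0$ is interior to their convex hull and is not in the affine hull of any $d$ of them. Take independent standard exponential variables $E_j$ and consider the linear program

$$\text{maximize }s\quad\text{subject to}\quad\beta\cdot x_j+s\le\log(E_j/q_j)\ \text{ for all }j.$$

It is feasible and bounded. Almost surely the set $B$ of tight constraints at any vertex has exactly $d+1$ elements. By duality, a vertex is optimal if and only if $0\in\operatorname{conv}\{x_j\mid j\in B\}$. The multipliers are then strictly positive, so the optimum $(\beta^*,s^*)$ is unique.

For each such $B$, change variables by $E_j=q_je^{\beta\cdot x_j+s}$, $j\in B$. With $\Lambda=e^sZ(\beta)$, the density of $(\beta^*,s^*)$ is

$$\Lambda^{d+1}e^{-\Lambda}\sum_{B:\ 0\in\operatorname{conv}\{x_j\mid j\in B\}}\big|\det(x_j,1)_{j\in B}\big|\prod_{j\in B}P_\beta(\{x_j\}).$$

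Since $ds=d\Lambda/\Lambda$, the variable $\Lambda^*=e^{s^*}Z(\beta^*)$ has the Gamma distribution with shape $d+1$. If $X_0,\dots,X_d$ are independent with law $P_\beta$, then $\mathbb E\det(X_i,1)^2=(d+1)!\det I_\beta$. Hence the density of $\beta^*$ is at most

$$\frac1{d+1}\mathbb E\big|\det(X_i,1)\big|\le(d!\det I_\beta)^{1/2}.$$

The point $(0,\log\min_jE_j/q_j)$ is feasible, and $\min_jE_j/q_j$ is standard exponential. So for $u>0$,

$$e^{-u}\le\Pr(e^{s^*}\ge u)\le\Pr(\beta^*\in U)+\Pr(\Lambda^*\ge ue^\tau).$$

Choose $u=u(d,\tau)$ so large that the last term is at most $e^{-u}/2$. Then $J(U)\ge c'_\tau:=e^{-u}/(2\sqrt{d!})$.

*Step 2.* Let $Q$ be arbitrary, with $0$ interior to the convex hull of its support. Then $U$ is compact, $Z=e^\tau$ on its boundary, and $\sup_{\beta\in U}(1+|x|^2)e^{\beta\cdot x}$ is $Q$-integrable.

By the uniform law of large numbers there are empirical measures $Q_m$ whose partition functions $Z_m$ converge to $Z$ uniformly on $U$, together with their first two derivatives. After arbitrarily small translations, the $Q_m$ satisfy the assumptions of Step 1 for large $m$. The convex set $\{Z_m\le e^{\tau/2}\}$ contains $0$ and eventually misses the boundary of $U$, so it lies in $U$. Passing to the limit gives $J(U)\ge c'_{\tau/2}$.

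*Step 3.* In general, the mean $\mu_0$ is interior to the convex hull of the support, and hence so is $y=\mu_0/2$. Jensen's inequality gives $\psi(\beta)\ge\beta\cdot\mu_0$, so $\ell_y\le-\psi/2$. Therefore $\{\ell_y\ge\ell_y(0)-\tau/2\}\subseteq U$. Step 2, applied at $y$, gives $J(U)\ge c'_{\tau/4}$. ∎

The second lemma is the classical interior calculation.

**Lemma 2.** Let $K\subset\operatorname{int}\Gamma$ be compact and convex with non-empty interior. Let $D_n$ be the set of sequences whose average $\bar x$ lies in $\mu(K)=\{\mu_\gamma\mid\gamma\in K\}$. Then

$$\int_{D_n}\hat p_\Gamma\,dQ^n=(J(K)+o(1))\Big(\frac n{2\pi}\Big)^{d/2}.$$

If $A\subseteq\Gamma^{\rm can}$ misses a neighbourhood of $K$, then $\int_{D_n}\hat p_A\,dQ^n\to0$.

*Proof.* Take an open neighbourhood $O$ of $K$ with compact closure in $\operatorname{int}\Gamma$. If $\bar x=\mu_\gamma$ with $\gamma\in K$, then $p_\beta(x^n)=\hat p_\Gamma(x^n)e^{-nD(P_\gamma\Vert P_\beta)}$. Laplace's method gives, uniformly on $D_n$,

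$$\int_Op_\beta(x^n)(\det I_\beta)^{1/2}d\beta=(1+o(1))\Big(\frac{2\pi}n\Big)^{d/2}\hat p_\Gamma(x^n).$$

Integrate over $D_n$. By the law of large numbers, $P^n_\beta(D_n)$ tends to $1$ on $\operatorname{int}K$ and to $0$ on $O\setminus K$. This proves the first claim.

By compactness and convexity in $\beta$, the divergence $D(P_\gamma\Vert P_\beta)$ is bounded away from $0$ for $\gamma\in K$ and $\beta\notin O$. Taking $O$ disjoint from $A$ gives $\hat p_A\le e^{-cn}\hat p_\Gamma$ on $D_n$, which proves the second. ∎

### B. Proof of Theorem 2

Take $K$ and $D_n$ as in Lemma 2. Using that lemma on $D_n$, and $\hat p_\Gamma\ge\hat p_{\partial\Gamma}$ elsewhere, we get

$$S_n(\Gamma)\ge(J(K)+o(1))\Big(\frac n{2\pi}\Big)^{d/2}+S_n(\partial\Gamma).\tag{5}$$

For the upper bound, fix $\tau>0$ and a compact set $K'\subset\operatorname{int}K$. For $x\notin\mu(K)$ and $\beta\in K'$, the gradient $x-\mu_\beta$ of $\ell_x$ has length bounded away from $0$. The Hessian of $\ell_x$ is bounded on $K$. A short step of fixed length along the gradient therefore gives

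$$\max_K\ell_x\ge\max_{K'}\ell_x+\delta\qquad\text{for all }x\notin\mu(K),\tag{6}$$

where $\delta>0$ does not depend on $x$.

Let $n>\tau/\delta$ and $x^n\notin D_n$, with all $x_i$ in the support of $Q$. Take any $\beta_0\in\operatorname{int}\Gamma$ with $\ell_{\bar x}(\beta_0)\ge\max_K\ell_{\bar x}$. The set

$$U=\{\beta\in\Gamma^{\rm can}\mid p_\beta(x^n)\ge e^{-\tau}p_{\beta_0}(x^n)\}$$

is convex, and it misses $K'$ by (6).

If $U$ meets $\partial\Gamma$, then $p_{\beta_0}(x^n)\le e^\tau\hat p_{\partial\Gamma}(x^n)$. Otherwise $U\subseteq\operatorname{int}\Gamma$. In that case apply Lemma 1 to the family generated by the convolution power $Q^{*n}$, whose Fisher information is $nI_\beta$. It gives $n^{d/2}J(U)\ge c_\tau$. In both cases,

$$p_{\beta_0}(x^n)\le e^\tau\hat p_{\partial\Gamma}(x^n)+\frac{e^\tau n^{d/2}}{c_\tau}\int_{\Gamma\setminus K'}p_\beta(x^n)(\det I_\beta)^{1/2}d\beta .$$

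The supremum of the left side over the admissible $\beta_0$ is $\hat p_\Gamma(x^n)$. Integrating over $x^n\notin D_n$ and adding the contribution of $D_n$ gives

$$S_n(\Gamma)\le(J(K)+o(1))\Big(\frac n{2\pi}\Big)^{d/2}+e^\tau S_n(\partial\Gamma)+\frac{e^\tau}{c_\tau}J(\Gamma\setminus K')\,n^{d/2}.\tag{7}$$

The finiteness claim follows from (5) and (7). To obtain (4), first let $n\to\infty$, then let $K'$ and $K$ exhaust $\operatorname{int}\Gamma$, and finally let $\tau\to0$.

Now suppose that (2) holds. Let $K_1\subset\operatorname{int}\Gamma$ be a compact convex neighbourhood of $K$. By Lemma 2,

$$S_n(\Gamma\setminus K_1)\le S_n(\Gamma)-\int_{D_n}\hat p_\Gamma\,dQ^n+o(1)=(J(\Gamma\setminus K)+o(1))\Big(\frac n{2\pi}\Big)^{d/2}.$$

Mixing a code for $K_1$ with a code for $\Gamma\setminus K_1$ shows that

$$e^{\mathrm{Red}_n(K_1)}\le e^{\mathrm{Red}_n(\Gamma)}\le e^{\mathrm{Red}_n(K_1)}+S_n(\Gamma\setminus K_1).$$

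Apply (3) to the ineccsi set $K_1$, and let $K$ exhaust $\operatorname{int}\Gamma$. This proves (3) for $\Gamma$. ∎

### C. Proof of Theorem 3

It suffices to prove the claim about the boundary. Indeed, adjoin an independent Bernoulli observation with canonical parameter in $[0,1]$. The set $\Gamma\times[0,1]$ has a finite Shtarkov integral, and its boundary contains $\Gamma\times\{0\}$. The boundary claim in dimension $d+1$ then gives $S_n(\Gamma)=o(n^d)$.

Write $\hat p=\sup_{\beta\in\Gamma}p_\beta$ and $S=S(\Gamma)$. The closure of $\Gamma$ lies in $\Gamma^{\rm can}$. Otherwise Fatou's lemma would give a convergent sequence in $\Gamma$ along which $Z\to\infty$. Its densities would tend to $0$ while dominated by $\hat p$, which is impossible. So we may assume that $\Gamma$ is closed.

Put $\Sigma=\partial\Gamma$ and $k=d-1\ge1$. For any affine subspace $H$, the set $H\cap\Sigma$ has *at most two connected components*. If $H$ misses $\operatorname{int}\Gamma$, this set is convex. Otherwise it is the relative boundary of the convex set $H\cap\Gamma$, which is connected unless $H\cap\Gamma$ is a slab in $H$.

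*Step 1: the race.* Let $t_1<t_2<\cdots$ be a Poisson process of rate $S$. Independently, let $x_1,x_2,\dots$ be i.i.d. with density $\hat p/S$, and put $E_j=t_j\hat p(x_j)$. The points $(x_j,E_j)$ form a Poisson process with intensity $dQ\,dE$.

Say that $j$ *wins at* $\beta\in\Gamma$ if it minimizes $E_j/p_\beta(x_j)$. Equivalently, it maximizes the affine function $\beta\cdot x_j-\log E_j$. Winners exist at every $\beta$, because $E_j/p_\beta(x_j)\ge t_j\to\infty$. For fixed $\beta$, the points $(x_j,E_j/p_\beta(x_j))$ have intensity $dP_\beta\,dt$. So the winner is almost surely unique, and its position has law $P_\beta$.

Call $j$ *active* if it wins somewhere in $\Gamma$, and let $N$ be the number of active indices. We claim that $N$ has finite moments of all orders.

The set $A_\beta=\{p_\beta\ge\hat p/(2S)\}$ satisfies $P_\beta(A_\beta)\ge\frac12$, so it contains $x_j$ with probability at least $1/(2S)$. These sets are half-spaces in the variables $(x,\log\hat p(x))$. By the Vapnik–Chervonenkis inequality [12], the probability that $x_1,\dots,x_m$ miss some $A_\beta$ is exponentially small in $m$. If they miss none, every active $j$ has $t_j\le2St_m$. Finally, $\Pr(t_{\lceil4Sm\rceil}\le2St_m)$ is exponentially small in $m$. Thus $N$ has an exponential tail.

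*Step 2: regret is bounded by a count.* Run $n$ independent races. Call $(j_1,\dots,j_n)$ a *winning tuple* if there is a $\beta\in\Sigma$ at which $j_i$ wins race $i$ for every $i$. Consider the measure that assigns to $B\subseteq(\mathbb R^d)^n$ the expected number of winning tuples whose positions lie in $B$. This measure is at least $P^n_\beta$ for every $\beta\in\Sigma$. Hence

$$S_n(\Sigma)\le\mathbb E\,\#\{\text{winning tuples}\}.\tag{8}$$

*Step 3: counting the tuples.* Let $T_i(\beta)$ be the set of winners of race $i$ at $\beta$, and put $r(\beta)=\sum_i(|T_i(\beta)|-1)$.

Ties within prescribed finite index sets amount to a system of $r$ linear equations in $\beta$. Given the positions, the right-hand sides have a joint density. If the equations are linearly dependent, there is almost surely no solution. If they are independent and $r=d$, the solution has a density and almost surely misses $\Sigma$. There are countably many systems, so almost surely $r(\beta)\le k$ for all $\beta\in\Sigma$.

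Given a winning tuple, choose a point $\beta\in\Sigma$ at which it wins, with $r(\beta)$ as large as possible. Put $T_i=T_i(\beta)$. Let $H$ be the affine subspace on which the members of each $T_i$ tie, and let $W$ be the component of $H\cap\Sigma$ containing $\beta$.

We claim that *the winner sets are constant on $W$.* The set of $\gamma\in W$ with $T_i(\gamma)\supseteq T_i$ for all $i$ is non-empty and closed. On this set $T_i(\gamma)=T_i$, by the maximality of $r(\beta)$. The finitely many other active indices lose strictly there, so the set is also open in $W$. It therefore equals $W$.

Let $\mathcal I=\{i\mid|T_i|\ge2\}$, so that $|\mathcal I|\le k$. There are two cases.

- Suppose $|\mathcal I|<k$. The sets $(T_i)_{i\in\mathcal I}$, each of size at most $d$, determine $H$. There are at most two choices for $W$, and then at most $\prod_i|T_i|\le2^k$ choices for the tuple. By independence, the expected number of such tuples is at most $2^d\sum_{a<k}\binom na(\mathbb EN^d)^a=O(n^{k-1})$.
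- Suppose $|\mathcal I|=k$. Then each race in $\mathcal I$ has exactly two winners. The tuple is determined by $\mathcal I$, the point $\beta$, and an ordering of each of these pairs.

For $k$ independent races, let $V$ be the expected number of ways to choose a point of $\Sigma$ together with an ordered pair of distinct winners there in each race. By (8),

$$S_n(\Sigma)\le\binom nkV+O(n^{k-1}).\tag{9}$$

*Step 4: computing $V$.* Let $\sigma$ be surface measure on $\Sigma$, and let $\nu_\beta$ be the unit normal, which exists $\sigma$-almost everywhere. For $y_1,\dots,y_k\in\mathbb R^d$ and $u\in\mathbb R^k$, put $\Sigma_u=\{\beta\in\Sigma\mid\beta\cdot y_i=u_i\text{ for all }i\}$. The area formula for Lipschitz surfaces [14, Section 3.2] states that, for measurable $f\ge0$,

$$\int_{\mathbb R^k}\sum_{\beta\in\Sigma_u}f(\beta)\,du=\int_\Sigma f(\beta)\,\big|\det(y_1,\dots,y_k,\nu_\beta)\big|\,d\sigma(\beta).\tag{10}$$

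Applied to bounded parts of $\Sigma$, it shows that $\Sigma_u$ is countable for almost every $u$. Having at most two components, $\Sigma_u$ then has at most two points. Consequently $V\le2(\mathbb EN^2)^k<\infty$.

We now use the Mecke equation [13, Theorem 4.4]: the expected sum over ordered pairs of distinct Poisson points is obtained by adding two points to the process and integrating them against the intensity.

Two added points $(x,E)$ and $(x',Ee^u)$ tie at $\beta$ exactly when $\beta\cdot(x'-x)=u$. They then win with probability $\exp(-E/p_\beta(x))$. Integration over $E$, including the Jacobian $Ee^u$, gives

$$\int_0^\infty Ee^u\exp(-E/p_\beta(x))\,dE=e^up_\beta(x)^2=p_\beta(x)p_\beta(x').$$

Do this in each of the $k$ races and apply (10) with $y_i=x_i'-x_i$. The result is

$$V=\int_\Sigma v(\beta)\,d\sigma(\beta),\qquad v(\beta)=\mathbb E\big|\det(Y_1,\dots,Y_k,\nu_\beta)\big|,$$

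where the $Y_i$ are independent and each is the difference of two independent draws from $P_\beta$.

*Step 5: cancellation in blocks.* Apply Steps 1–4 to the family generated by $Q^{*m}$. Its Shtarkov integral at sample size $n$ is $S_{mn}$, which is finite. We obtain (9) for $S_{mn}(\Sigma)$, with $V$ replaced by $V_m=\int v_m\,d\sigma$. Here $v_m$ is defined like $v$, with each $Y_i$ replaced by a sum $Y_i^{(m)}$ of $m$ independent copies. Since $S_n$ is non-decreasing, for every fixed $m$ we have

$$\limsup_{n\to\infty}\frac{S_n(\Sigma)}{n^k}\le\frac{V_m}{k!\,m^k}.\tag{11}$$

By multilinearity and the triangle inequality,

$$\frac{v_m(\beta)}{m^k}\le\mathbb E\Big|\det\Big(\frac{Y_1^{(m)}}m,Y_2,\dots,Y_k,\nu_\beta\Big)\Big|\le v(\beta).$$

Suppose $v(\beta)<\infty$, which holds $\sigma$-almost everywhere. Given $Y_2,\dots,Y_k$, the middle determinant is almost surely an average of $m$ i.i.d. symmetric integrable variables. Its conditional absolute mean tends to $0$ by the $L^1$ law of large numbers, and is bounded by its value at $m=1$.

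Dominated convergence, first over $Y_2,\dots,Y_k$ and then over $\beta$, gives $V_m/m^k\to0$. Together with (11), this proves the theorem. ∎

### D. Proof of Theorem 4

We show by induction on $k$ that every face $F$ of dimension $k<d$ has $S_n(F)=o(n^{d/2})$. A vertex has $S_n=1$. For $1\le k\le d/2$, Theorem 3 gives $S_n(F)=o(n^k)$. For $d/2<k<d$, Theorem 2 applies to $F$ and gives

$$S_n(F)\le O(n^{k/2})+(1+o(1))\sum_{F'}S_n(F'),$$

where $F'$ runs over the finitely many proper faces of $F$. This completes the induction.

Summing over the facets gives $S_n(\partial\Gamma)=o(n^{d/2})$, and Theorem 2 yields (2) and (3). ∎

### E. Proof of Theorem 5

Choose a sequence $1\ge\delta_1>\delta_2>\cdots$ tending to $0$, with $\delta_n\ge\max(n^{-1/2},e^{-h_n/(2k)})$ for large $n$. Form the sequence $q_1,q_2,\dots$ from consecutive blocks, where block $m$ consists of $m$ copies of $(\delta_m-\delta_{m+1})/m$. Put

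$$L(s)=\sum_{j\ge1}q_je^{-s\,j!},\qquad R(s)=\sum_{m\ge1}m^{-2}e^{-sm},\qquad w=\sum_{i>k}\beta_i,$$

and define

$$Z(\beta)=1+\sum_{i\le k}L(\beta_i+w)+\sum_{i\le d}\big(R(\beta_i)+R(1-\beta_i)\big).$$

This is the partition function of a measure on $\mathbb Z^d$. Its atoms are $0$, the points $\pm me_i$, and the points $-j!\,(e_i+\sum_{l>k}e_l)$ for $i\le k$. We call the last of these *atom $j$ of ray $i$*.

*Domain, Shtarkov integral and steepness.* Since $R(s)=\infty$ for $s<0$, we have $\Gamma^{\rm can}=[0,1]^d$. On this cube, each term of each series is at most its coefficient. Hence $1\le Z\le1+5d$ and $S\le1+5d$.

As $\beta_i\to0$ we have $\partial Z/\partial\beta_i\to-\infty$, because $R'(0+)=-\infty$ and $L'\le0$. As $\beta_i\to1$ this derivative tends to $+\infty$, because the $L$-terms involving $\beta_i$ then have bounded derivatives. So the family is steep.

*Jeffreys integrals.* Consider a face whose set $A$ of free coordinates has more than $k$ elements. The set $A'=\{i\in A\mid i>k\}$ is non-empty. Put $e'=\sum_{i\in A'}e_i$.

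Since $Z\ge1$, the Fisher information of the face is at most the Hessian of $Z$ in the free coordinates. We have $R''(s)\le1/s$ and $L''(s)\le1/s^2$. So this Hessian is at most a sum of matrices $f^2zz^{\mathsf T}$, with the following vectors $z$ and factors $f$.

| Index | Vector $z$ | Factor $f$ |
|---|---|---|
| $i\in A$ | $e_i$ | $(\beta_i(1-\beta_i))^{-1/2}$ |
| $i\in A,\ i\le k$ | $e_i+e'$ | $(\beta_i+w)^{-1}$ |
| $i\notin A,\ i\le k$ | $e'$ | $w^{-1}$ |

If the last row occurs, then $|A'|\ge2$. By the Cauchy–Binet formula, it suffices to show that the product of the factors is integrable for every basis chosen from these vectors.

Call the vector $e'$, or a pair $\{e_i,e_i+e'\}$, an *exceptional item*. A basis contains at most one such item.

- If it contains none, choose any $l\in A'$.
- If it contains one, then it omits $e_l$ for some $l\in A'$. Put $b=i$ if the item is a pair, and otherwise choose $b\in A'\setminus\{l\}$. The item's factor $(\beta_i+w)^{-1}$ or $w^{-1}$ is at most $(\beta_b+\beta_l)^{-1}\le\beta_b^{-1/4}\beta_l^{-3/4}$.

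In both cases, bound each remaining factor $(\beta_i+w)^{-1}$ by $\beta_i^{\eta-1}\beta_l^{-\eta}$, where $\eta=1/(8d)$. In the resulting product, the exponent of $\beta_l$ is at least $-7/8$ and that of $\beta_b$ is at least $-3/4$. The exponent of any other $\beta_i$ is at least $\eta-1$, and that of any $1-\beta_i$ is at least $-1/2$. The product is therefore integrable.

*Redundancy.* Fix a large $n$. From block $n$ onwards, the numbers $q_j$ are at most $1/n$, have index $j\ge n$, and sum to $\delta_n$. Cut from them $M=\lfloor n\delta_n/3\rfloor$ consecutive groups, each with sum in $[1/n,2/n]$. Let $j(g)$ be the last index of group $g$.

Choose $g_1,\dots,g_k$ independently and uniformly from $\{1,\dots,M\}$. Put $\beta_i=1/j(g_i)!$ for $i\le k$ and $\beta_i=0$ for $i>k$. This defines a prior on the $k$-dimensional face $F=\{w=0\}$.

On ray $i$, each group $g\le g_i$ has probability at least $c/n$, where $c=1/(e(1+5d))$. The atoms with index above $j(g_i)$ have total probability at most $3e^{-n}$. Let $\hat g_i$ be the last group of ray $i$ seen in $n$ observations, or $0$ if none is seen. Then

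$$\Pr(g_i-\hat g_i\ge r)\le e^{-cr}\quad(r\ge1),\qquad\Pr(\hat g_i>g_i)\le3ne^{-n}.$$

Since $M\le n$, the integer $g_i-\hat g_i$ has absolute mean bounded uniformly in $n$, and hence bounded entropy. Minimax redundancy is at least the mutual information between parameter and data. Thus, for large $n$,

$$\mathrm{Red}_n(F)\ge k\log M-C\ge k\log n-h_n.\qquad∎$$

### F. Proof of Theorem 1

For $d=1$ we have $S_n(\partial\Gamma)\le2$. For $d=2$, Theorem 3 gives $S_n(\partial\Gamma)=o(n)$. In both cases Theorem 2 yields (2) and (3).

For $d\ge3$, both terms inside the logarithm in (4) are $o(n^{d-1})$, which proves the second claim. The third claim is Theorem 5 with $k=d-1$. ∎

### G. Proof of Theorem 6

Let $\omega_j$ be the unit vector at angle $2^{-j}$, and put $r_j=8^j$ and $\varepsilon_j=1/\log(j+2)$. Let $Q$ be the sum of the measure with Lebesgue density $e^{-|x|}(1+|x|)^{-5}$ and atoms of mass $\varepsilon_je^{-r_j}$ at the points $r_j\omega_j$.

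The partition function of the continuous part is finite exactly on the closed unit disc. There it is bounded away from $0$ and $\infty$, and its tilted second moments are bounded. Atom $j$ contributes $\varepsilon_je^{-r_ja_j}$ to $Z(\beta)$, where $a_j=1-\beta\cdot\omega_j\ge0$.

For $j<l$ and $|\beta|\le1$,

$$a_j+a_l\ge2-|\omega_j+\omega_l|\ge2c\,4^{-j}.$$

So at each $\beta$, all indices $j$ with at most one exception satisfy $a_j\ge c\,4^{-j}$, that is,

$$e^{-r_ja_j}\le\exp(-c\,2^j).\tag{12}$$

In particular $Z$ is bounded on the disc, and the disc equals $\Gamma^{\rm can}$.

By (12), the second moment matrix of $P_\beta$ is a bounded matrix plus at most one rank-one term. Therefore

$$(\det I_\beta)^{1/2}\le C\Big(1+\sum_jr_je^{-r_ja_j/2}\Big).$$

The $j$th term integrates over the disc to at most $\int_0^\infty r_je^{-r_ja/2}\,2\sqrt{2a}\,da=Cr_j^{-1/2}$. Hence $J(\Gamma)<\infty$.

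Let $Q_{\rm dom}$ be the probability measure proportional to $(1+|x|)^{-5}dx+\sum_jj^{-2}\delta_{r_j\omega_j}$. The ratio $dP_\beta/dQ_{\rm dom}$ is at most $C$ off the atoms and at most $Cj^2$ at atom $j$. So

$$D(P_\beta\Vert Q_{\rm dom})\le C+C\sum_j\varepsilon_je^{-r_ja_j}\log j,$$

which is bounded in $\beta$ by (12). Thus $\mathrm{Red}_1(\Gamma)<\infty$.

Finally, choose $j$ uniformly from $\{n+1,\dots,n+2^n\}$ and put $\beta=\omega_j$. Atom $j$ has probability at least $c'/n$. By (12), the probability that any later atom appears among $n$ observations tends to $0$. So for large $n$, the largest atom index observed equals $j$ with probability at least some $c''>0$. Fano's inequality gives $\mathrm{Red}_n(\Gamma)\ge(c''n-1)\log2$. ∎
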